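\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\text{grad}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The Least Height of a Safe Potential\\ in Variational Collision Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how high an artificial potential with sensing radius $R$ must be to keep neighboring agents at distance at least $r$ along all minimizers of the variational collision avoidance problem. The guarantee is required for every team, of any size and on any graph, with bounded boundary speeds and a safe reference trajectory of cost at most $c$. We prove that the least such height is asymptotic to $(9c^4/2048)^{1/3}(R-r)^{-2/3}$ as $r\to R$. This holds on every complete Riemannian manifold of dimension at least two with curvature bounded below, when $R$ is below the convexity radius. The known sufficient height is of order $(R-r)^{-1}$. Our lower bound applies to potentials of every shape. In $\R^n$, $n\ge2$, we also find the exact asymptotics as $c\to\infty$, which show that the known order $c^{3/2}$ is optimal. For a fixed task and repulsive potentials, a height independent of the margin suffices on Hadamard manifolds, while five agents on the sphere with edge-dependent potentials already attain the exponent $2/3$.
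\end{abstract}

\section{Introduction}

Riemannian cubics are the critical curves of the total squared covariant acceleration, and they are a standard model for energy-optimal motion on a manifold \cite{noakes, crouch}. Forbidden configurations can be discouraged by adding an artificial potential to the action, in the spirit of \cite{khatib}. This was done for static obstacles in \cite{BCC}, and for collisions between agents in \cite{assif, chandra}.

A bounded potential can always be crossed at finite cost, so one needs to know how high it must be. Goodman and Colombo \cite[Proposition 2]{GC} gave a sufficient condition. Let $c$ bound the action of a collision-free reference trajectory on a time interval of length $T$, and suppose that the potential between agents $i$ and $j$ exceeds $V^*$ at distances below $r^*$. If
\begin{equation}\label{old}
V^*>\frac{c\,(v_i+v_j)}{2(r^*-r)},\qquad v_i=\sqrt{cT}+\sqrt{cT+\|v_i^0\|^2},
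\end{equation}
where $v_i^0$ is the initial velocity, then every minimizer keeps the two agents at distance at least $r$. This condition is independent of the shape of the potential, and involves the graph only through $c$. It grows like $c^{3/2}$ and like the inverse of the margin $r^*-r$.

The same argument was applied to obstacles in \cite{GC2}. Colombo \cite[Proposition 2.8]{Col} recently refined it for constrained quantum trajectories, and obtained a constraint violation $O(\lambda^{-1/(k+1)})$ for penalties of weight $\lambda$ and degree $k$, with no claim of optimality. Goodman \cite{Goo} uses reference trajectories in a similar way for geodesics of penalty metrics. All of these are sufficient conditions. We are not aware of a matching lower bound, and one could hope to do much better by exploiting minimality or by shaping the potential.

We determine how much can be gained. Let $\mathcal H$ be the least height of a potential with sensing radius $R$ that guarantees the tolerance $r$ for all graphs and all boundary data with speeds at most $v$ and a reference trajectory of cost at most $c$ (Definition \ref{def:H}). Our contributions are the following.

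(i) If $\dim Q\ge2$, the curvature of $Q$ is bounded below, $R$ is below the convexity radius and $v>0$, then
\begin{equation}\label{H0}
\mathcal H\sim H_0:=\left(\frac{9\,c^4}{2048\,(R-r)^2}\right)^{1/3}\qquad\text{as } r\uparrow R .
\end{equation}
The exponent $1$ of the margin in \eqref{old} can therefore be lowered to $2/3$ and no further. The constant is independent of the manifold, the horizon and the speed bound.

(ii) If $Q=\R^n$ with $n\ge2$, then for fixed $r<R$
\begin{equation}\label{H1}
\mathcal H\sim H_1:=\left(\frac{T\,c^3}{54\,(R^2-r^2)}\right)^{1/2}\qquad\text{as } c\to\infty .
\end{equation}
The power $c^{3/2}$ in \eqref{old} is therefore optimal. Both upper bounds come from one explicit inequality, Theorem \ref{thm:suff}. The lower bounds are the main part of the paper: for \emph{any} potential with sensing radius $R$ that is lower by a fixed factor, we construct a task in which \emph{every} global minimizer collides. These tasks use trees whose size depends on the potential, and in which non-neighboring agents may overlap, as the model allows.

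(iii) We then fix the team and its boundary data, and consider potentials that decrease with distance. On a Hadamard manifold, a finite height works with no margin at all. On $S^2$ this fails: for five agents with the complete graph and edge-dependent potentials, minimizers can collide at heights of order $(r^*-r)^{-2/3}$.

Several ideas are borrowed. The comparison with a reference trajectory is that of \cite{GC}. Bounding the violation of a penalized constraint through the regularity of the state near the point of greatest violation is known from PDE-constrained control \cite{HSW}. Covering a region by finitely many point obstacles appears in \cite{GC2}. The Hadamard result is a Slater-type argument, as used for exact penalties \cite{Dol}. The example on $S^2$ was suggested by the balanced configurations of hard spheres in \cite{BBK}.

Section \ref{sec:prelim} collects elementary estimates. Section \ref{sec:suff} states the variational problem and proves the sufficient condition. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:fixed} treats fixed teams and revisits a numerical example of \cite{GC}.

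\section{Curves of Finite Energy on a Riemannian Manifold}\label{sec:prelim}

Let $Q$ be a complete connected Riemannian manifold of dimension $n$, with distance $d$. We use the time interval $I=[-T/2,T/2]$. The \textit{energy} of a curve $q\in H^2(I;Q)$ is
$$E(q)=\int_I\Big\|\frac{D}{dt}\dot q\Big\|^2dt .$$
Suppose that $\|\dot q\|\le v$ at both endpoints. Integrating $\big|\frac d{dt}\|\dot q\|\big|\le\|\frac D{dt}\dot q\|$ from each endpoint and averaging gives
\begin{equation}\label{speed}
\|\dot q(t)\|\le v+\tfrac12\sqrt{T\,E(q)} .
\end{equation}
In particular, curves with given boundary data and bounded energy stay in a compact set. If $\xi(t)$ represents $q$ in normal coordinates, then near the origin
\begin{equation}\label{normal}
\Big\|\frac{D}{dt}\dot q\Big\|=\big(1+O(|\xi|^2)\big)|\ddot\xi|+O\big(|\xi||\dot\xi|^2\big).
\end{equation}

Let $\psi(u)=1-3u^2+2|u|^3$ for $|u|\le1$ and $\psi(u)=0$ otherwise, and put $\psi_T(t)=\psi(2t/T)$.

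\begin{lemma}\label{lem:beam}
Let $u\in H^2(I;\R^k)$ have zero velocity at both endpoints.
\begin{enumerate}
\item[(a)] $\int_I|\ddot u|^2\ge 12\,T^{-3}|u(T/2)-u(-T/2)|^2$, with equality if $u$ is a cubic.
\item[(b)] If $u$ also vanishes at both endpoints, then $\int_I|\ddot u|^2\ge192\,T^{-3}\max|u|^2$, with equality for $\psi_T$.
\end{enumerate}
\end{lemma}

\textit{Proof:} For (a), apply the Cauchy--Schwarz inequality to $u(T/2)-u(-T/2)=-\int_I t\,\ddot u\,dt$. For (b), we may assume $k=1$ after projecting. Then $\dot u=0$ at a maximum point of $|u|$. Apply (a) on each side of this point, and use $a^{-3}+(T-a)^{-3}\ge16T^{-3}$.\hfill$\square$

\section{Variational Collision Avoidance and Safety Guarantees}\label{sec:suff}

A \textit{task} consists of a finite undirected graph $(\mathcal V,\mathcal E)$ of agents, together with a position and a velocity for each agent at each endpoint of $I$. Let $\Omega$ be the set of families $q=(q_i)_{i\in\mathcal V}$ of $H^2$ curves with these boundary data. A \textit{potential} is a symmetric, non-negative $C^1$ function on $Q\times Q$. Given a potential $V_{ij}$ for each edge, we minimize
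\begin{equation}\label{J}
J(q)=\sum_{i\in\mathcal V}E(q_i)+\sum_{(i,j)\in\mathcal E}\int_I V_{ij}(q_i,q_j)\,dt
\end{equation}
on $\Omega$. Each edge is counted once, so $J$ is twice the functional defined in \cite{GC}. Global minimizers exist, and critical points are classical solutions of a fourth-order equation \cite[Proposition 1 and Corollary 1]{GC}. We use only that they are $C^2$.

We say that $q$ \textit{avoids collision with tolerance $r$} if $d(q_i(t),q_j(t))\ge r$ for all $t\in I$ and $(i,j)\in\mathcal E$. Otherwise $q$ \textit{collides}.

\begin{theorem}\label{thm:suff}
Let the sectional curvature of $Q$ be at least $-K$, with $K\ge0$. Let $0<r<r^*$ and $\Lambda=1+K(r^*)^2/3$. Suppose that neighbors $i,j$ have boundary speeds at most $v$ and boundary distances at least $r^*$, and that $V_{ij}\ge V^*>0$ on $\{d<r^*\}$. If
\begin{equation}\label{new}
\frac{3\,r^*c^2}{16\sqrt2\,(V^*)^{3/2}}+\frac{\Lambda\,c^2\big(v+\sqrt{cT/54}\big)^2}{(V^*)^2}\le (r^*)^2-r^2,
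\end{equation}
then $d(q_i,q_j)\ge r$ on $I$ for every $C^2$ curve $q\in\Omega$ with $J(q)\le c$.
\end{theorem}

\textit{Proof:} Write $\rho=d(q_i,q_j)$, $a=\|\frac D{dt}\dot q_i\|+\|\frac D{dt}\dot q_j\|$ and $E=E(q_i)+E(q_j)$. By \eqref{speed},
$$\|\dot q_i\|+\|\dot q_j\|\le w:=2v+\sqrt{TE/2}.$$
Suppose that $\rho$ attains its minimum at $t_0$ and that $\rho(t_0)<r$. Let $(t_0-\tau_-,t_0+\tau_+)$ be the component of $\{\rho<r^*\}$ containing $t_0$.

Fix $t_1$ in this interval and a minimizing geodesic $\gamma:[0,1]\to Q$ from $q_i(t_1)$ to $q_j(t_1)$. Vary $\gamma$ through curves from $q_i(t)$ to $q_j(t)$, with a variation field $Y$ that is affine in a parallel frame. Their energies $e(t)=\int_0^1\|\gamma_t'\|^2$ satisfy $e\ge\rho^2$, with equality at $t_1$. Since $\|Y'\|\le w$ and $\int_0^1\|Y\|^2\le w^2/3$, the second variation formula gives
$$\tfrac12 e''(t_1)\le \rho\,a+\int_0^1\big(\|Y'\|^2+K\rho^2\|Y\|^2\big)\le r^*a(t_1)+\Lambda w^2 .$$
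Define $G$ by $G''=2r^*a+2\Lambda w^2$ and $G(t_0)=G'(t_0)=0$. At every point of the interval, $\rho^2-G$ is touched from above by a function with non-positive second derivative there. Hence $\rho^2-G$ is concave. Its supporting line at $t_0$ is horizontal, because $\rho^2$ has a minimum there. Therefore $\rho^2\le\rho(t_0)^2+G$.

Let $\Delta=(r^*)^2-\rho(t_0)^2$, and let $E_\pm$ be the energy of the pair between $t_0$ and $t_0\pm\tau_\pm$. Evaluating at these endpoints and using the Cauchy--Schwarz inequality,
$$\Delta\le 2r^*\sqrt{2E_\pm\tau_\pm^3/3}+\Lambda w^2\tau_\pm^2 .$$
Equivalently, $E_\pm\ge\Gamma(\tau_\pm)$, where $\Gamma(\tau)=3(\Delta-\Lambda w^2\tau^2)_+^2/(8(r^*)^2\tau^3)$. Up to scaling, $\Gamma$ is the $C^1$ function $(1-\tau^2)_+^2\tau^{-3}$, whose second derivative on $(0,1)$ is $12\tau^{-5}-4\tau^{-3}>0$. So $\Gamma$ is convex. With $\tau=(\tau_++\tau_-)/2$ we obtain $E/2\ge\Gamma(\tau)$, that is,
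$$\Delta\le2r^*\sqrt{E\tau^3/3}+\Lambda w^2\tau^2 .$$
Finally, $J(q)\le c$ gives $\tau\le(c-E)/(2V^*)$. For $0\le E\le c$ we have $E(c-E)^3\le27c^4/256$ and $\sqrt E\,(c-E)\le2c^{3/2}/\sqrt{27}$. Thus $\Delta$ is at most the left side of \eqref{new}, which contradicts $\Delta>(r^*)^2-r^2$.\hfill$\square$

\vspace{.2cm}

The first term in \eqref{new} corresponds to two agents that approach and rebound sharply. The second corresponds to two agents that pass each other at high speed. The proof makes no use of minimality. We show next that minimizers can nevertheless be made to collide at the heights these two motions predict.

\section{Lower Bounds on the Height of the Potential}\label{sec:lower}

In this section, all edges carry the same potential $V$.

\begin{definition}\label{def:H}
Fix $c,T,v>0$ and $0<r<R$. A task is \textit{admissible} if its boundary speeds are at most $v$ and it has a \textit{reference trajectory}: some $\bar q\in\Omega$ with $\sum_iE(\bar q_i)\le c$ and $d(\bar q_i,\bar q_j)>R$ on $I$ for every edge. A potential $V$ has \textit{sensing radius} $R$ if it is positive exactly on $\{d<R\}$. It is \textit{safe} if every minimizer of every admissible task avoids collision with tolerance $r$. We set
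$$\mathcal H=\inf\{\sup V:\ V\text{ has sensing radius }R\text{ and is safe}\}.$$
\end{definition}

We do not require $V$ to be monotone, or even to be a function of the distance.

\subsection{Guards}

A \textit{leaf} of agent $i$ is an agent whose only neighbor is $i$. Sufficiently many leaves act as a rigid obstacle, whatever the potential.

\begin{lemma}\label{lem:guard}
Fix $c$, a potential $V$ with sensing radius $R$, a geodesic $\gamma:I\to Q$ (possibly constant), a number $\mu\in(0,R)$, and the boundary data of an agent $i$. There is an integer $M$ with the following property. In any task in which $i$ has $M$ leaves with the boundary data of $\gamma$, every $q\in\Omega$ with $J(q)\le c$ satisfies $d(q_i,\gamma)\ge R-\mu$ on $I$.
\end{lemma}

\textit{Proof:} One of the $M$ leaves, say $j$, satisfies $E(q_j)+\int_IV(q_i,q_j)\le c/M$. By \eqref{speed}, $q_i$ and $q_j$ stay in a compact set $B$ and have speed at most $w$, with $B$ and $w$ independent of $M$. By Gronwall's inequality, $d(q_j,\gamma)\le\mu/4$ on $I$ when $M$ is large. If $d(q_i,\gamma)<R-\mu$ at some time, then $d(q_i,q_j)\le R-\mu/2$ on an interval of length $\min\{T/2,\mu/(8w)\}$. But $V$ has a positive minimum on $(B\times B)\cap\{d\le R-\mu/2\}$. For large $M$ this contradicts the bound $c/M$.\hfill$\square$

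\vspace{.2cm}

We call such a group of leaves a \textit{guard of agent $i$ along $\gamma$, with accuracy $\mu$}. In all the explicit trajectories below, guards follow their geodesics and so spend no energy.

\subsection{Small margins}

We say that $R$ is \textit{below the convexity radius} if, for some $R_0>R$, the injectivity radius of $Q$ is at least $R_0$ and the Hessian of $d(p,\cdot)$ is positive definite on the tangent spaces of every geodesic sphere about $p$ of radius less than $R_0$, for all $p$. This holds for all $R$ in Euclidean and hyperbolic space, for $R<\pi/2$ on the unit sphere, and for small $R$ on any compact manifold.

\begin{theorem}\label{thm:margin}
Let $n\ge2$, let $R$ be below the convexity radius, and fix $c,T,v>0$ and $\varepsilon\in(0,1)$. For all sufficiently small $\delta=R-r>0$, the following holds. If $V$ has sensing radius $R$ and
$$V\le(1-\varepsilon)H_0\quad\text{on }\{d\ge R-2\delta\},$$
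with $H_0$ as in \eqref{H0}, then there is an admissible task on a tree in which every minimizer collides.
\end{theorem}

The rebound that we need lasts for a time of order $\delta^{2/3}$. A single guard of bounded speed cannot produce it, since a ball that pushes an agent to depth $\delta$ remains in the way for a time of order $\delta^{1/2}$. We use instead a \textit{gate}: two guards that slide past each other and leave slightly too little room between them. For a time of order $\delta$, the gate squeezes the agent out sideways by a distance of order $\delta$. The next lemma describes this.

Let $p$ range over a fixed compact set. Take normal coordinates $\xi=(x,y,z)\in\R^{n-2}\times\R\times\R$ at $p$, with unit vectors $e_y,e_z$ along the last two axes.

\begin{lemma}\label{lem:gate}
Let $R$ be below the convexity radius. For small $h>0$ there are geodesics $\gamma_\pm(\theta)$ of uniformly bounded speed such that, for $|\xi|_\infty\le4h$ and $|\theta|\le\theta_0$,
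\begin{align}
d(\gamma_\pm(\theta),\exp_p\xi)&=R\mp\Big(y+\frac{\theta z}{R}\Big)+a_\pm(z^2-h^2)+b_\pm\theta^2+\mathrm{err}_\pm,\label{gate}\\
|\mathrm{err}_\pm|&\le C\big[(|x|+|y|)(h+|\theta|)+h^3+|\theta|^3\big].\nonumber
\end{align}
Here $C^{-1}\le a_\pm,b_\pm\le C$, and $C,\theta_0>0$ are independent of $h$, $p$ and the frame.
\end{lemma}

\textit{Proof:} For $\varrho$ near $R$, let $\gamma_{\pm,\varrho}$ be the geodesic with the same initial position and velocity as $\theta\mapsto\exp_p(\pm\varrho e_y\pm\theta e_z)$. The function $F_\pm=d(\gamma_{\pm,\varrho}(\theta),\exp_p\xi)$ is smooth near $(\varrho,\theta,\xi)=(R,0,0)$. At $\xi=0$ its $\xi$-gradient is $-X/|X|$, where
$$X=\exp_p^{-1}\gamma_{\pm,\varrho}(\theta)=\pm\varrho e_y\pm\theta e_z+O(\theta^2),$$
and its value is $|X|$. Hence at $(\theta,\xi)=(0,0)$,
$$F_\pm=\varrho,\qquad\partial_\xi F_\pm=\mp e_y,\qquad\partial_\theta F_\pm=0,\qquad\partial_\theta\partial_zF_\pm=\mp1/\varrho .$$
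Let $2a_\pm=\partial_z^2F_\pm$ and $2b_\pm=\partial_\theta^2F_\pm$ at $(R,0,0)$. Each is the Hessian of a distance function on a non-zero vector tangent to a sphere of radius $R$, and so is positive. Choose $\varrho=R-a_\pm h^2$ and apply Taylor's formula. The quadratic terms that contain $x$ or $y$ go into the error, as does the $O(h^2)$ change in the second-order coefficients. Uniformity follows by compactness.\hfill$\square$

\vspace{.2cm}

\textit{Proof of Theorem \ref{thm:margin}:} Fix a large number $L\ge10$, to be chosen in terms of $\varepsilon$, and set $\eta=1/L$ and $h=L\delta$. The symbols $O$ and $o$ refer to $\delta\to0$ with $L$ fixed. They are uniform in $V$.

\vspace{.1cm}\noindent\textit{Step 1: the task.} Fix a unit-speed geodesic $\sigma$, and let
$$\ell=r+2h-\eta\delta,\qquad p_1=\sigma(\ell/2),\qquad p_2=\sigma(-\ell/2).$$
Agent $i\in\{1,2\}$ starts and ends at rest at $p_i$, and the two are neighbors. Take normal coordinates $\xi_i=(x_i,y_i,z_i)$ at $p_i$, with $e_z$ tangent to $\sigma$ and pointing away from the other agent. On the cubes $|\xi_i|_\infty\le4h$,
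\begin{equation}\label{d12}
d(q_1,q_2)=\ell+z_1+z_2+O(\delta^2).
\end{equation}
Each of the two agents receives the following leaves. All guards have accuracy $\delta^3$.
\begin{itemize}
\item \textit{Walls.} Guards at rest at $\exp_{p_i}(\pm(R+g)e)$ for each coordinate vector $e$. Here $g=\delta^{3/2}$ for the $x$-directions and $g=3h$ for $e_y$ and $e_z$.
\item \textit{A gate.} Guards along the two geodesics $t\mapsto\gamma_\pm(\omega t)$ of Lemma \ref{lem:gate}. The constant $\omega>0$ is small and independent of $\delta$. In particular, $\omega T\le\min\{\theta_0,R\}$ and the speeds are at most $v$.
\item \textit{Ballast.} $N=\lfloor cT^3/(192(L+2)^2\delta^2)\rfloor$ leaves that start and end at rest at the point $P_i=\exp_{p_i}((R+\delta)e_z)$.
\end{itemize}
The graph is a tree. At $t=0$ the gate will force each agent either toward the other agent or toward its own ballast.

\vspace{.1cm}\noindent\textit{Step 2: curves that pass the guards.} Let $z\in H^2(I)$ vanish together with $\dot z$ at both endpoints, and suppose that
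\begin{equation}\label{pass}
|z|\le2h\ \text{ on }I,\qquad|z(t)|\ge h+\eta\delta/2\ \text{ for }|t|\le\delta^{5/6}.
\end{equation}
The \textit{lift} of $z$ at $p_i$ is the curve with coordinates $(0,-\omega tz(t)/R,z(t))$. We claim that it stays at distance greater than $R$ from all guards of agent $i$.

Its distance to a wall is at least $R+\delta^{3/2}-O(\delta^2)$. For the gate, put $\theta=\omega t$. The first bracket in \eqref{gate} vanishes. Since $|y|\le2h|\theta|/R$, the error is at most $C'(h^3+|\theta|^3)$, with $C'$ independent of $\omega$. For small $\omega$, the distance is therefore at least
$$R+a_\pm(z^2-h^2)+\tfrac12b_\pm\omega^2t^2-C'h^3 .$$
For $|t|\le\delta^{5/6}$ we have $z^2-h^2\ge\delta^2\gg h^3$. For $|t|\ge\delta^{5/6}$ we have $t^2\ge\delta^{5/3}\gg h^2$. This proves the claim.

\vspace{.1cm}\noindent\textit{Step 3: the reference trajectory.} Let agents $1$ and $2$ follow the lifts of $z_1=(h+\delta)\psi_T$ and $z_2=-z_1$, both of which satisfy \eqref{pass}. Move the ballast of agent $1$ outward along $\sigma$ by $z_1(t)$, and keep the ballast of agent $2$ at rest.

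Each agent is then at distance at least $R+\delta-O(\delta^2)$ from its ballast, and $d(q_1,q_2)=\ell+O(\delta^2)>R$. By Lemma \ref{lem:beam} and \eqref{normal}, the total energy is
$$192\,N(L+1)^2\delta^2T^{-3}+O(\delta^2)\le c\Big(\frac{L+1}{L+2}\Big)^2+O(\delta^2)<c .$$
So the task is admissible.

\vspace{.1cm}\noindent\textit{Step 4: avoiding collision costs almost $c$.} Let $q\in\Omega$ avoid collision and satisfy $J(q)\le c$. While agent $i$ is in its cube, its distance to the wall in the direction $\pm e$ is $R+g\mp\langle\xi_i,e\rangle+O(\delta^2)$. By Lemma \ref{lem:guard} this is at least $R-\delta^3$, so $|\langle\xi_i,e\rangle|\le g+O(\delta^2)<4h$. By continuity the agent never leaves the cube, and $|x_i|=O(\delta^{3/2})$.

At $t=0$, both distances in \eqref{gate} are at least $R-\delta^3$. Taken separately, these two inequalities give $|y_i(0)|=O(\delta^2)$. Their sum then gives $z_i(0)^2-h^2\ge-O(\delta^{5/2})$. Hence
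$$|z_i(0)|\ge h-o(\delta),\qquad i=1,2 .$$
If both $z_i(0)$ were negative, \eqref{d12} would give $d(q_1(0),q_2(0))\le r-\eta\delta+o(\delta)<r$. Thus $z_i(0)\ge h-o(\delta)$ for some $i$, and then $d(q_i(0),P_i)\le R+\delta-h+o(\delta)$. Every ballast leaf $j$ of this agent satisfies $d(q_i(0),q_j(0))\ge R-\delta$. By the triangle inequality,
$$d(q_j(0),P_i)\ge(L-3)\delta .$$

It follows that $E(q_j)\ge(192-o(1))(L-3)^2\delta^2T^{-3}$. Indeed, we may assume that $E(q_j)\le192(L-3)^2\delta^2T^{-3}$. Then, by \eqref{speed}, $q_j$ has speed $O(\delta)$ and stays within $O(\delta)$ of $P_i$, so \eqref{normal} and Lemma \ref{lem:beam}(b) apply in normal coordinates at $P_i$. Summing over the ballast,
\begin{equation}\label{expensive}
J(q)\ge c\Big(\frac{L-3}{L+2}\Big)^2-o(1).
\end{equation}

\vspace{.1cm}\noindent\textit{Step 5: a cheaper trajectory.} Define $S>0$ by $\frac12(1+4\eta)(1+\frac34S)=L+\eta$, so that $S\to\infty$ as $L\to\infty$. Let $B$ be the $C^1$ function on $[0,\infty)$ with
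$$B(u)=\tfrac32u^2-\tfrac12u^3\ \text{ on }[0,1],\qquad B''=-\tfrac3{2S}\ \text{ on }(1,1+S),\qquad B=1+\tfrac34S\ \text{ afterwards}.$$
It is non-decreasing, with $B(1)=1$ and $\int_0^\infty(B'')^2=3+\frac9{4S}$. Set
$$\tau=(12\delta^2/c)^{1/3},\qquad z(t)=-h-\eta\delta+\tfrac12(1+4\eta)\,\delta\,B(|t|/\tau).$$
Then $z\le0$, and $z=0$ for $|t|\ge(1+S)\tau$. Condition \eqref{pass} holds because $\delta^{5/6}=o(\tau)$.

Let both agents follow the lifts of $z$, and keep all ballast at rest. By Step 2 and the sign of $z$, the potential vanishes on every edge except $(1,2)$. On that edge, \eqref{d12} gives
$$d(q_1,q_2)=r-3\eta\delta+(1+4\eta)\,\delta\,B(|t|/\tau)+O(\delta^2).$$
This is always at least $R-2\delta$, and it exceeds $R$ for $|t|\ge\tau$. Since $\tau H_0=3c/8$, the potential contributes at most $2\tau(1-\varepsilon)H_0=\frac34(1-\varepsilon)c$.

The $y$-component of the lift has second derivative $-\frac\omega R(t\ddot z+2\dot z)=O(\delta^{1/3})$. By \eqref{normal}, the two agents therefore have total energy $2\int_I\ddot z^2+o(1)$. We conclude that
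\begin{equation}\label{cheap}
\min_\Omega J\le\frac c4(1+4\eta)^2\Big(1+\frac3{4S}\Big)+\frac34(1-\varepsilon)c+o(1).
\end{equation}
For $L$ large and then $\delta$ small, the right side of \eqref{cheap} is less than $(1-\varepsilon/2)c$, while that of \eqref{expensive} is greater. Hence no minimizer avoids collision.\hfill$\square$

\begin{corollary}\label{cor:margin}
Assume the hypotheses of Theorem \ref{thm:margin}, and let the sectional curvature be bounded below. Then $\mathcal H/H_0\to1$ as $r\uparrow R$.
\end{corollary}

\textit{Proof:} Theorem \ref{thm:margin} gives the lower bound. For the upper bound, put $V^*=(1+\varepsilon)H_0$ and $r^*=R$ in \eqref{new}. The left side is $2R\delta(1+\varepsilon)^{-3/2}+O(\delta^{4/3})$, and the right side is $2R\delta-\delta^2$. For small $\delta$ the inequality is strict, so it persists for some $r^*\in(r,R)$. Take $V=f\circ d$, with $f$ smooth, non-increasing, equal to $V^*$ on $[0,r^*]$ and positive exactly on $[0,R)$. This potential vanishes along reference trajectories, so minimizers have $J\le c$. By Theorem \ref{thm:suff}, it is safe.\hfill$\square$

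\begin{corollary}\label{cor:power}
Under the same hypotheses, let $V=\lambda(R^2-d^2)_+^k$ with $k>1$. As $\lambda\to\infty$, the supremum of $R-d(q_i(t),q_j(t))$ over admissible tasks, their minimizers, edges and times lies between two positive multiples of $\lambda^{-3/(3k+2)}$.
\end{corollary}

\textit{Proof:} Let $\delta=A\lambda^{-3/(3k+2)}$ and $r=R-\delta$, so that $\lambda\delta^k=A^{k+2/3}\delta^{-2/3}$. If $A$ is large, Theorem \ref{thm:suff} applies with $r^*=R-\delta/2$ and $V^*=\lambda(R\delta/2)^k$. If $A$ is small, Theorem \ref{thm:margin} applies, because $V\le\lambda(4R\delta)^k$ on $\{d\ge R-2\delta\}$.\hfill$\square$

\subsection{Large reference costs}

We now show that the second term of \eqref{new} is also sharp, in the limit $c\to\infty$. Two agents must exchange places in a narrow corridor. They can either rush through each other or make a long detour.

\begin{theorem}\label{thm:budget}
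Let $Q=\R^n$ with $n\ge2$, and fix $0<r<R$, $T,v>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $c$, the following holds. If $V$ has sensing radius $R$ and $V\le(1-\varepsilon)H_1$, with $H_1$ as in \eqref{H1}, then there is an admissible task on a tree, with zero boundary velocities, in which every minimizer collides. Moreover, $\mathcal H/H_1\to1$ as $c\to\infty$.
\end{theorem}

\textit{Proof:} Write points as $(x,y)\in\R\times\R^{n-1}$. Fix a unit vector $e\in\R^{n-1}$ and a small $\eta>0$, and set
$$A=\sqrt{cT^3/96},\qquad X=\sqrt{cT^3/512},\qquad Y_1=(1-3\eta)re,\qquad Y_2=0 .$$
The \textit{lane} of agent $i$ is the line $y=Y_i$. Agents $1$ and $2$ are neighbors. Agent $1$ goes from rest at $(-A/2,Y_1)$ to rest at $(A/2,Y_1)$, and agent $2$ from rest at $(A/2,Y_2)$ to rest at $(-A/2,Y_2)$.

When $J\le c$, both agents stay in a closed ball $\mathcal B$ that does not depend on the rest of the graph. Let $\mu=\eta r/4$ and
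$$F_i=\{(x,y)\in\mathcal B:\ |x|\le(1-2\eta)X,\ |y-Y_i|\ge\eta r\}.$$
Moving a point of $F_i$ directly away from lane $i$ by $R-2\mu$ gives a point with the same $x$-coordinate, at distance greater than $R$ from the lane. Finitely many open balls of radius $R-\mu$ with such centers cover the compact set $F_i$. At each center, place a resting guard of agent $i$ with accuracy $\mu$. By Lemma \ref{lem:guard}, agent $i$ never enters $F_i$ when $J\le c$.

Put $m=(x_1+x_2)/2$ and $u=x_1-x_2$, so that $\ddot x_1^2+\ddot x_2^2=2\ddot m^2+\frac12\ddot u^2$. The function $u$ goes from $-A$ to $A$, and $m$ vanishes at both endpoints.

\vspace{.1cm}\noindent\textit{The reference trajectory.} Take $m=(1-\eta)X\psi_T$ and $u=A(3t/T-4t^3/T^3)$. For large $c$ we have $x_1>(1-2\eta)X+R$ on an interval about $0$ that is independent of $c$. Fix a smooth cutoff $\chi$ supported in this interval and equal to $1$ near $0$. Let $y_1=Y_1+2R\chi e$ and $y_2=Y_2$. Both agents stay farther than $R$ from their guards. They also stay farther than $R$ from each other, since $|u|>R$ wherever $\chi\ne1$ when $c$ is large. By Lemma \ref{lem:beam}, the energy is $\frac34(1-\eta)^2c+\frac14c+O(1)<c$.

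\vspace{.1cm}\noindent\textit{The cost of avoiding collision.} Let $J(q)\le c$, and consider a time at which $u=0$. If $|m|\le(1-2\eta)X$ at that time, then both agents are within $\eta r$ of their lanes, and their distance is less than $r$. So if $q$ avoids collision, Lemma \ref{lem:beam} gives
\begin{equation}\label{expensive2}
J(q)\ge\big(384(1-2\eta)^2X^2+24A^2\big)T^{-3}=\tfrac34(1-2\eta)^2c+\tfrac14c .
\end{equation}

\vspace{.1cm}\noindent\textit{A cheaper trajectory.} Keep both agents in their lanes, with $m=0$ and $\ddot u=-8AT^{-2}\operatorname{sign}t$. The energy is $32A^2T^{-3}=c/3$. Also $u(0)=0$ and $\dot u(0)=4A/T=\sqrt{cT/6}$. The agents are within distance $R$ for a time $(2+o(1))\sqrt{R^2-|Y_1|^2}\big/\sqrt{cT/6}$. Hence
$$\min_\Omega J\le\frac c3+\frac{2c}3\,(1-\varepsilon+o(1))\sqrt{\frac{R^2-(1-3\eta)^2r^2}{R^2-r^2}} .$$
For $\eta$ small and then $c$ large, this is less than the right side of \eqref{expensive2}. So every minimizer collides.

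Finally, put $V^*=(1+\varepsilon)H_1$, $r^*=R$ and $\Lambda=1$ in \eqref{new}. The first term is $O(c^{-1/4})$, and the second tends to $(R^2-r^2)(1+\varepsilon)^{-2}$. As in Corollary \ref{cor:margin}, it follows that $\mathcal H\le(1+\varepsilon)H_1$ for large $c$.\hfill$\square$

\begin{remark}
In \cite{GC}, the energy of the reference trajectory is bounded by $T\sum_i\sup_t\|\frac D{dt}\dot{\bar q}_i\|^2$. Our constants are sharp with respect to the energy itself. For both of our reference trajectories the larger quantity is $O(c)$, so the exponents are sharp under either convention.
\end{remark}

\section{Teams of Fixed Size}\label{sec:fixed}

The tasks in Theorem \ref{thm:margin} change with the margin. We now fix the task and, as in \cite{GC}, allow the potential to depend on the edge. A potential is \textit{repulsive} if it equals $f\circ d$, where $f$ is $C^1$ and non-increasing, with $f'(0)=0$.

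\subsection{Collision avoidance on Hadamard manifolds}

\begin{proposition}\label{prop:had}
Let $Q$ be simply connected with non-positive sectional curvature. Fix a task, a number $c>0$, and $r^*>0$ smaller than all boundary distances between neighbors. There is a finite $V^*$ such that, for all repulsive potentials $V_{ij}=f_{ij}\circ d$ with $f_{ij}(r^*)\ge V^*$, every critical point $q$ with $J(q)\le c$ avoids collision with tolerance $r^*$.
\end{proposition}

\textit{Proof:} All constants below are independent of the potentials. By \eqref{speed}, the agents stay in a compact set and have speed at most some $w$. So there is $t_1\in(0,T/4)$ such that, on every edge, $\rho_{ij}=d(q_i,q_j)$ exceeds $r^*$ within time $2t_1$ of the endpoints. Fix a smooth $\chi\ge0$ that vanishes near the endpoints and equals $1$ for $|t|\le T/2-t_1$.

Fix $o\in Q$ and let $Z=\grad\,\frac12d(o,\cdot)^2$. This field is smooth, and $\langle\nabla_YZ,Y\rangle\ge\|Y\|^2$ by Hessian comparison. Vary $q$ along $W_i=\chi Z(q_i)$. By the first variation of length, $\rho_{ij}$ increases at a rate of at least $\chi\rho_{ij}$. With $\mathcal R$ the curvature endomorphism, the derivative of $E(q_i)$ is
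$$2\int_I\Big\langle\frac D{dt}\dot q_i,\ \frac{D^2W_i}{dt^2}+\mathcal R(W_i,\dot q_i)\dot q_i\Big\rangle dt .$$
This is bounded, since $\|\frac{D^2}{dt^2}W_i\|$ is at most a constant times $1+\|\frac D{dt}\dot q_i\|$. As $q$ is critical, we obtain
$$\sum_{(i,j)\in\mathcal E}\int_I\chi\,|f_{ij}'(\rho_{ij})|\,\rho_{ij}\,dt\le C .$$
Suppose that $\rho_{ij}$ first reaches $r^*$ at time $t'$. Choose $t''\in[-T/2+t_1,-T/2+2t_1]$ with $f_{ij}(\rho_{ij}(t''))\le c/t_1$. On $[t'',t']$ we have $\chi=1$ and $\rho_{ij}\ge r^*$. Therefore
$$f_{ij}(r^*)\le\frac c{t_1}+2w\int_{t''}^{t'}|f'_{ij}(\rho_{ij})|\,dt\le\frac c{t_1}+\frac{2wC}{r^*}.$$
Any larger $V^*$ has the required property.\hfill$\square$

\subsection{Five agents on $S^2$}

The proof above moves all agents apart at once. On the sphere this can be impossible, and the exponent $2/3$ returns.

\begin{theorem}\label{thm:sphere}
Let $Q$ be the unit sphere $S^2$, with $T=2$ and $r^*=1/10$. There are a task on the complete graph with five agents, a curve $\bar q\in\Omega$ and a constant $\beta>0$ with the following property. For every small $\delta>0$ there are smooth repulsive potentials $V_{ij}$ that vanish along $\bar q$ and satisfy $V_{ij}\ge\beta\delta^{-2/3}$ on $\{d\le r^*\}$, and for which every minimizer has $d(q_1,q_2)<r^*-\delta$ at some time.
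\end{theorem}

\textit{Proof:} Regard the agents as unit vectors in $\R^3$, and consider the six constraints
\begin{equation}\label{six}
\sqrt2\,\langle q_1,q_j\rangle\le-1,\qquad\sqrt2\,\langle q_2,q_j\rangle\le-\cos(r^*-2\delta),\qquad\sqrt2\,\langle q_3,q_j\rangle\le1\qquad(j=4,5).
\end{equation}
Each has the form $d(q_i,q_j)\ge R_{ij}$, with $r^*<R_{ij}<\pi$.

Suppose that they hold and that $q_3$ lies on a minimizing arc from $q_4$ to $q_5$. Then $d(q_4,q_5)\ge\pi/2$, so $P=-(q_4+q_5)/\sqrt2$ has norm at most $1$. Since $\langle q_1,P\rangle\ge1$, we get $q_1=P$. The constraints on $q_2$ now give $d(q_1,q_2)\le r^*-2\delta$. By compactness, there is a small $\mu=\mu(\delta)>0$ such that:
\begin{quote}
$(*)$ If $q_3$ lies on a minimizing arc from $q_4$ to $q_5$, and $d(q_i,q_j)\ge R_{ij}-\mu$ on the six edges, then $d(q_1,q_2)<r^*-\delta$.
\end{quote}

\noindent\textit{The task.} Let $\epsilon>0$ be a small constant, and take $\delta$ small in terms of $\epsilon$. Put
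$$\sigma(\alpha)=(0,\sin\alpha,\cos\alpha),\qquad\kappa(t)=\frac1{\sqrt2\cos\epsilon t},\qquad\tau=(\delta/\epsilon)^{2/3}.$$
Define a trajectory $q^\delta$ on $[-1,1]$ by
\begin{gather*}
q_1=\sigma(\alpha_1),\qquad q_2=\sigma(\alpha_2),\qquad q_3=\sigma(\pi+t),\qquad q_{4},q_5=\big(\pm\sqrt{1-\kappa^2},0,-\kappa\big),\\
\alpha_1=\tfrac\epsilon2t^2+3\delta\,\psi(t)\big(1-\psi(t/\tau)\big),\qquad\alpha_2=-r^*+\tfrac\epsilon4t^2+2\delta\,\psi(t).
\end{gather*}
Its boundary data do not depend on $\delta$, and they define the task.

We have $\langle\sigma(\alpha),q_j\rangle=-\kappa\cos\alpha$ for $j=4,5$. Since $1-\psi(u)\le3\min\{u^2,|u|\}$ and $\delta/\tau\to0$, for small $\delta$ we have $0\le\alpha_1\le\epsilon|t|$ and $|\alpha_2|\le r^*-2\delta$. Together with $\cos t\le\cos\epsilon t$, this shows that $q^\delta$ satisfies \eqref{six}. For $|t|\ge\tau$, we also have
$$d(q_1,q_2)=r^*+\tfrac\epsilon4t^2+\delta\psi(t)\ge r^*+\delta .$$

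\noindent\textit{The potentials.} Let $V^*=\epsilon^2/\tau=\epsilon^{8/3}\delta^{-2/3}$, so that $\beta=\epsilon^{8/3}$. On the edges $(1,2)$, $(1,3)$, $(2,3)$ and $(4,5)$, use a smooth repulsive potential equal to $V^*$ for $d\le r^*$ and to $0$ for $d\ge r^*+\delta$. On the other six edges, use smooth repulsive potentials with sensing radii $R_{ij}$, multiplied by a large constant $M$.

Along $q^\delta$, only the edge $(1,2)$ contributes potential, and only for $|t|\le\tau$. With absolute constants $C',C$,
$$J(q^\delta)\le C'(\epsilon^2+\delta^2\tau^{-3})+2\tau V^*\le C\epsilon^2 .$$
This bound is independent of $M$. By Theorem \ref{thm:suff}, we can choose $M$ so that every minimizer has $d(q_i,q_j)\ge R_{ij}-\mu$ on the six edges. We also take $M$ so large that these six potentials are at least $V^*$ on $\{d\le r^*\}$.

\vspace{.1cm}\noindent\textit{Minimizers collide.} Consider the geodesic motion in which $q_4,q_5$ rest at $(\pm1,0,-1)/\sqrt2$ and $q_3=\sigma(\pi+t)$. Here $q_3$ crosses the short arc from $q_4$ to $q_5$ transversally, at its midpoint. By Gronwall's inequality, these three components of any $q\in\Omega$ with $J(q)\le C\epsilon^2$ are uniformly close to this motion when $\epsilon$ is small. We fix $\epsilon$ so small that, by the intermediate value theorem, the crossing always persists. Then $(*)$ applies to every minimizer at some time.

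\vspace{.1cm}\noindent\textit{The curve $\bar q$.} Let $U$ be the open set of configurations in which \eqref{six} holds strictly with $\delta=0$ and the other four distances exceed $r^*$. Both boundary configurations lie in $U$, and they differ only in the position of agent $3$. Keep the other agents fixed, and move agent $3$ along $\sigma(\alpha)$ from $\alpha=\pi-1$ down to $\alpha=1-\pi$, detouring along the boundary of the cap of radius $1/2$ about $\sigma(0)$. This path lies in $U$. Since $U$ is open, we may smooth the path and adjust its boundary velocities within $U$, obtaining $\bar q\in\Omega$. By compactness, all the potentials vanish near $\bar q$ when $\delta$ is small.\hfill$\square$

\subsection{A numerical comparison on $\R^3$}

The four-agent example in \cite[Section 5.3.1]{GC} has $T=4$, $v=1/\sqrt2$, $r=1/2$ and $r^*=1$. With the bound $c=185.9$ reported there, condition \eqref{old} asks for a height of about $20{,}290$. For the same data and $V^*=1{,}050$, the two terms on the left of \eqref{new} are less than $0.135$ and $0.612$. Their sum is less than $(r^*)^2-r^2=0.75$, so this height already guarantees that every minimizer avoids collision.

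\end{document}
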